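\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\QED}{\hfill\QEDopen}

\title{\LARGE \bf Strategic Inference with a Stream of Private Samples:\\ The Price of Learning under Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
An agent that acts while it learns exposes its estimation errors to anyone who knows the truth. We compute the cost of this exposure in a finite zero-sum game repeated $T$ times. At each stage an \emph{attacker} chooses a probe, receives one private sample, and attacks. A \emph{defender} knows the payoff parameter and sees the probes and attacks, but not the samples. The attacker sees neither the defender's moves nor the payoffs. We assume a smooth identifiable model, a continuous prior density, and a stage game with an almost surely unique saddle point. With two targets, the attacker's equilibrium loss relative to complete information is $2\,\Ex[H(\sigma-1)_+]\sqrt T+o(\sqrt T)$. Here $H$ is an explicit Gaussian constant of the stage game, and $\sigma^2$ compares the Fisher information of equilibrium play with that of the best probing design. We construct strategies for both players that approach this value. With public samples, $\sigma$ replaces $(\sigma-1)_+$. For any number of actions we prove upper and lower bounds with the same factor $(\sigma-1)_+$. We also find the exact constant for any number of actions when there is one probe and samples are disclosed after a growing delay of at most $T^\alpha$ stages, $\alpha<1$.
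\end{abstract}

\section{INTRODUCTION}

Automated agents often have to act on their data before they have finished collecting it. Their actions then carry a record of what they have seen. An observer who already understands the environment learns nothing about the environment from this record, but it does learn how the agent is mistaken. If the two are in conflict, the observer can profit from the mistake.

Cyber security gives a concrete case. An intruder scans a network to find out how vulnerable its servers are, and randomizes its attacks to avoid capture. The operator knows the vulnerabilities and logs the scans and attacks, but cannot tell what a scan returned. An intruder who overestimates a server will attack it at the wrong frequency, and the logs will eventually show this. How should the intruder scan and attack, how should the operator read the logs, and what is the interaction worth?

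Miehling, Dong, Langbort, and Ba\c{s}ar \cite{miehling} isolated this information structure under the name \emph{strategic inference}. They studied pure equilibria with two targets, one stage, and one sample. They left open the case of several unknown targets and of sampling decisions that the defender can observe. This paper treats a repeated game with both features and finds its value up to $o(\sqrt T)$ for two targets, and for larger games under additional conditions.

\subsection{Background \& Related Work}

In the repeated games of Aumann and Maschler \cite{aumann}, the uninformed player learns from the informed player's moves. Mertens and Zamir \cite{mertens} computed the $\sqrt T$ term of the value for a class of such games and found the normal density evaluated at a quantile. De~Meyer \cite{demeyer} derived it from the central limit theorem; see \cite{sandomirskiy} for a study of when the $\sqrt T$ term is present. The same function appears below, although here it is the player who knows the state who draws the inferences. Games in which one player privately observes a Brownian motion are studied in \cite{gensbittel}.

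Our loss is a Bayesian version of \emph{Nash regret} \cite{odonoghue}. With noisy payoff observations and observed opponent actions, Nash regret can be made polylogarithmic \cite{maiti,zhang}. Without observed actions there are lower bounds of order $\sqrt T$ \cite{maiti,ito}. The closest result is that of Maiti, Jamieson, and Ratliff \cite{maiti}, who prove such a bound for learners that use only their samples. Their adversary sees the learner's mixed action, as ours would if the samples were public. Our defender has to infer the mixed action from realized attacks. This changes the constant and can remove the $\sqrt T$ term.

Several ideas in the proofs come from elsewhere. Gossner and Vieille \cite{gossner} use a private source of known law to generate play in blocks. Sample amplification \cite{axelrod} transforms data so as to deceive a verifier who knows its distribution. In the insider trading model of Kyle \cite{kyle} and Back \cite{back}, information is hidden in noise, and optimality is verified with a potential function of the observer's statistic. We also use the local asymptotic method of H\'ajek and Le~Cam \cite{vaart} and the duality of optimal design \cite{pukelsheim}. The forms we need are proved in the appendix.

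\subsection{Contribution}

Under the assumptions of Section~\ref{sec:model}, Theorem~\ref{thm:exact} gives the leading term of the loss for two-target games and for a class of larger games. Its proof identifies how the defender should infer the attacker's belief: one recursively weighted average of past attacks suffices against every attacker strategy. Theorem~\ref{thm:general} gives two-sided bounds for any number of actions. Theorem~\ref{thm:delay} gives the exact constant for any number of actions with one probe and delayed disclosure. To our knowledge, these constants have not been determined before.

\section{THE GAME MODEL}
\label{sec:model}

Let $\Theta\subset\R^d$ be compact and convex with nonempty interior. A parameter $\theta\in\Theta$ is drawn from a commonly known prior $\pi$ and told to the defender. There are finite sets of probes $m$, samples $\omega$, attacks $a\in\cA$, and defenses $j$. Each stage $t=1,\dots,T$ has three steps.
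\begin{enumerate}
\item The attacker chooses a probe $m_t$, which the defender sees, and privately draws a fresh sample $\omega_t\sim P_{\theta,m_t}$.
\item The players simultaneously choose $a_t$ and $j_t$.
\item The defender observes $a_t$.
\end{enumerate}
The attacker observes only its own choices and samples. Both players may randomize privately. We assume the following throughout.
\begin{itemize}
\item[(A1)] The payoff matrix $A(\theta)$ and the probabilities $P_{\theta,m}(\omega)$ extend to $C^2$ functions near $\Theta$. The probabilities are positive in the interior of $\Theta$. On $\Theta$, the map $\theta\mapsto(P_{\theta,m})_m$ is injective and has injective derivative.
\item[(A2)] The prior has a density that is continuous in the interior of $\Theta$. For $\pi$-almost every $\theta$, the matrix game $A(\theta)$ has a unique saddle point $(x(\theta),y(\theta))$.
\end{itemize}
The Bernoulli samples, beta prior, and payoffs of \cite{miehling} satisfy both assumptions. Call an interior point \emph{regular} if the density is positive there and the saddle point is unique.

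\subsection{Payoffs \& Costs}

The attacker maximizes, and the defender minimizes, $\Ex\sum_tA_{a_tj_t}(\theta)$. The attacker has finitely many pure strategies, so the game has a value $V_T$. Let $v(\theta)$ be the value of $A(\theta)$. We study the attacker's \emph{loss}
\[
R_T=T\int v\,d\pi-V_T .
\]

Fix a regular $\theta$, and let $S$ and $S'$ be the supports of $x=x(\theta)$ and $y=y(\theta)$. Errors in the attacker's mixture lie in
\[
\cE=\Big\{e\in\R^{\cA}:\ e_a=0\text{ for }a\notin S,\ \textstyle\sum_ae_a=0\Big\}.
\]
Give $\cE$ the Euclidean norm $\|e\|^2=\sum_{a\in S}e_a^2/x_a$. If $a\sim x$ and $\one_a$ is the $a$th coordinate vector, then $\one_a-x$ has identity covariance in $\cE$. Write $A_j$ for the $j$th column of $A(\theta)$ and $\eta$ for a standard Gaussian vector in $\cE$, and define
\begin{align*}
h(e)&=\max_{j\in S'}\,(-e^\top A_j),\\
H(\theta)&=\min_{q\in\cE}\Ex\,h(q+\eta),\qquad b(\theta)=\min_{\|e\|=1}h(e).
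\end{align*}
Thus $h(e)$ is the cost of a small error that the defender knows. The constant $H$ is the cost of a standard Gaussian error after the best hedge $q$. If $|S|=1$, set $H=b=0$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. If $S=S'=\{1,2\}$, put $\chi=|A_{11}-A_{12}-A_{21}+A_{22}|$. As a function of $e_1$, $h$ has slopes of opposite signs and of magnitudes $\chi y_1$ and $\chi y_2$. The best $q$ is therefore a normal quantile, and
\begin{equation}
H=\chi\sqrt{x_1x_2}\;\varphi\big(\Phi^{-1}(y_1)\big).\label{eq:H}
\end{equation}

Let $I_m(\theta)$ be the Fisher information matrix of probe $m$, and put $I_\nu=\sum_m\nu_mI_m$. A \emph{design} is a probability vector $\nu$ on the probes. By (A1), $I_\nu$ is invertible when $\nu$ is positive. Let $D=\partial x(\theta):\R^d\to\cE$ be the derivative of $x$, which exists by Lemma~\ref{lem:br} below. Then $D^*D$ is the Fisher information in one draw from $x(\theta)$. Define the \emph{information ratio}
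\[
\sigma(\theta)=\inf\{s>0:\ D^*D\preceq s^2I_\nu\text{ for some design }\nu\}.
\]
For $S=\{1,2\}$ this becomes
\begin{equation}
\sigma^2=\inf_{\nu>0}\frac{\nabla x_1^\top I_\nu^{-1}\nabla x_1}{x_1x_2}.\label{eq:sigma}
\end{equation}

\subsection{Best Response Functions}

The defender's moves affect nothing that the attacker sees, so the defender best responds stage by stage. Let $\xi_t$ be the conditional law of $a_t$ given the defender's information. An attacker strategy then loses $\sum_t\Ex L_\theta(\xi_t)$, where
\[
L_\theta(\xi)=v(\theta)-\min_j\xi^\top A_j(\theta).
\]
The function $L_\theta$ is convex and Lipschitz on $\R^\cA$, and nonnegative on mixed actions.

\vspace{0.5em}
\begin{lemma}\label{lem:br}
Let $\theta_0$ be regular, and take $\cE$ and $h$ at $\theta_0$. Nearby points are regular with the same supports, and $x$ is $C^2$ there. Put $\mu(\theta)=x(\theta)-x(\theta_0)$. There are $c>0$ and a map $W:\cA\to\cE$, with $W(a)=\one_a-x(\theta_0)$ for $a\in S$, such that the following holds. For each $\eps>0$, all $\theta$ close enough to $\theta_0$, all mixed actions $\xi$, and all $e\in\cE$ with $\|e\|\le c$,
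\begin{align}
L_\theta(\xi)&\ge c\,|\xi-x(\theta)|,\label{eq:sharp}\\
L_\theta(\xi)&\ge(1-\eps)\,h\big(\xi W-\mu(\theta)\big),\label{eq:low}\\
L_\theta(x(\theta)+e)&\le(1+\eps)\,h(e),\label{eq:up}
\end{align}
where $\xi W=\sum_a\xi_aW(a)$.
\end{lemma}

\noindent\emph{Proof:} See Appendix~\ref{app:br}.

\section{ASYMPTOTIC VALUE AND STRATEGIES}

Call a regular point \emph{balanced} if $DI_\nu^{-1}D^*\succeq\sigma^2\Id$ on $\cE$ for every positive design $\nu$. By (\ref{eq:sigma}), this is automatic when $|S|\le2$, whatever the number of parameters and probes. For larger supports it holds, for example, if there is one probe and $DI^{-1}D^*$ is a multiple of the identity.

\vspace{0.5em}
\begin{theorem}\label{thm:exact}
Assume (A1) and (A2). If every regular point is balanced, and in particular if the attacker has two actions, then
\[
\lim_{T\to\infty}\frac{R_T}{\sqrt T}=2\int H(\theta)\,\big(\sigma(\theta)-1\big)_+\,\pi(d\theta).
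\]
\end{theorem}

\vspace{0.5em}
\begin{theorem}\label{thm:general}
Under (A1) and (A2) alone, $R_T=O(\sqrt T)$ and
\begin{align*}
\liminf_{T\to\infty}R_T/\sqrt T&\ge4\varphi(0)\int b\,(\sigma-1)_+\,d\pi,\\
\limsup_{T\to\infty}R_T/\sqrt T&\le2\int H\,(\sigma-1)_+\,d\pi.
\end{align*}
\end{theorem}

\noindent\emph{Proof of Theorems \ref{thm:exact} and \ref{thm:general}:} See Appendices~\ref{app:att} and~\ref{app:def}.

\vspace{0.5em}
Since $b>0$ wherever $\sigma>0$, the loss is $o(\sqrt T)$ exactly when $\sigma\le1$ almost surely.

Next, suppose that the logs are eventually decoded. In the game with \emph{delay} $\tau$, the defender also knows $\omega_s$ for $s\le t-\tau$ when it chooses $j_t$. Denote the loss in this game by $R_T^\tau$. With a single probe, as in \cite{miehling}, write $I$ for its Fisher information and let $\zeta\sim\cN(0,I^{-1})$. Define the convex program
\begin{equation}
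\Gamma(\theta)=\min_{q\in\cE,\ \Lambda^*\Lambda\preceq I}\Ex\,h\big(q+(D-\Lambda)\zeta\big),\label{eq:Gamma}
\end{equation}
where $\Lambda$ ranges over linear maps from $\R^d$ to $\cE$.

\vspace{0.5em}
\begin{theorem}\label{thm:delay}
Assume (A1), (A2), and a single probe. Let $\tau_T\to\infty$ with $\tau_T\le T^\alpha$ for some $\alpha<1$. Then, for any number of actions,
\[
\lim_{T\to\infty}R_T^{\tau_T}/\sqrt T=2\int\Gamma\,d\pi .
\]
\end{theorem}

\noindent\emph{Proof:} See Appendices~\ref{app:att} and~\ref{app:delay}.

\vspace{0.5em}
\begin{corollary}\label{cor:info}
Under the hypotheses of Theorem~\ref{thm:exact}, the loss divided by $\sqrt T$ converges to
\begin{enumerate}
\item $0$, if the defender sees the probes but neither the attacks nor the samples;
\item $2\int H(\sigma-1)_+\,d\pi$, if it sees past attacks, with or without the probes, and with or without the samples at a delay $\tau_T\to\infty$;
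\item $2\int H\sigma\,d\pi$, if it sees past attacks and sees the probes and samples without delay.
\end{enumerate}
\end{corollary}

\noindent\emph{Proof:} See Appendix~\ref{app:cor}.

\subsection{Equilibrium Discussion}

We first describe the strategies behind Theorem~\ref{thm:exact} informally, for $\sigma>1$, and then give examples.

The attacker must randomize in any case, and it uses its newest samples as the source of randomness. These samples come from the true distribution, so they pull its play toward $x(\theta)$ although it does not know in which direction its estimate is wrong. This removes a fraction $1/\sigma$ of the estimation error. The error has size $\sigma/\sqrt t$, so $(\sigma-1)/\sqrt t$ is left for the defender to exploit.

The defender undoes this encoding. It keeps a running average of the attacks, with step size $\sigma/t$ in place of $1/t$ and a correction for the hedge. It then plays approximately a smoothed best response to that average. The attacker might try to steer the average with misleading attacks, or to save information for later. Lemma~\ref{lem:track} bounds the defender's gain along every sequence of attacks, and shows that neither helps at order $\sqrt T$.

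Corollary~\ref{cor:info} answers the signaling question of \cite{miehling} at this order, for balanced games. The attacker can probe openly according to a statistically optimal design, and needs no decoy probes. Secrecy of the samples is worth $2\sqrt T\int H\min(\sigma,1)\,d\pi$ to leading order, and keeping only the recent samples secret secures all of it.

As an example, take two targets with unknown success probabilities $p_1,p_2$. Probe $i$ returns a Bernoulli$(p_i)$ sample. An undefended attack on $i$ is worth $p_i$, and a defended attack is worth $-c<0$. Then $x_1=y_2=(p_2+c)/(p_1+p_2+2c)$. Put $s_i=\sqrt{p_i(1-p_i)}$. The best design in (\ref{eq:sigma}) is $\nu_i\propto x_is_i$, and by (\ref{eq:H}) the limit of $R_T/\sqrt T$ is the prior mean of
\[
2\varphi\big(\Phi^{-1}(x_1)\big)\Big(x_1s_1+x_2s_2-\sqrt{(p_1+c)(p_2+c)}\Big)_+ .
\]
At $p_1=p_2=p$ this is positive exactly when $\sqrt{p(1-p)}>p+c$. If instead a captured attacker keeps its reward, as in \cite{miehling}, then $x$ is locally constant almost everywhere and the loss is $o(\sqrt T)$.

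For an example with many actions, let $\theta$ be the distribution of legitimate traffic over $K$ servers, and let $A_{aj}=\theta_j-\mathbb{I}\{a=j\}$. The defender gains by auditing a server with excess traffic, and $x(\theta)=\theta$. Suppose that the only probe returns a draw from $\theta$ with probability $\gamma\in(0,1)$ and a blank otherwise. Then $I=\gamma D^*D$, every regular point is balanced, and $R_T/\sqrt T\to2(\gamma^{-1/2}-1)\int H\,d\pi$.

\section{CONCLUDING REMARKS}

Under (A1) and (A2), we have found the leading cost of learning under observation in balanced games, which include all two-target games, together with strategies that approach it. With one probe and delayed disclosure, we have found it for any number of actions. For unbalanced games with permanently secret samples we obtain only bounds, and we do not prove that $R_T/\sqrt T$ converges. The lower bounds also rely on the attacker receiving no feedback about the defender's moves. Noisy feedback, and noisy observation of the attacks, are natural next cases.

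\appendices
\section{Proofs}

In the local arguments, $\theta_0$ is a fixed regular point. Objects written without an argument ($\cE,h,D,I_\nu,\sigma,H$) are taken at $\theta_0$. Constants in $O(\eps)$ do not depend on $\eps$. Other constants may depend on $\eps$, but not on $t$ or $T$.

\subsection{Proof of Lemma \ref{lem:br}}
\label{app:br}

In a matrix game, an action that earns the value against every optimal strategy of the opponent is used by some optimal strategy \cite{bks}. Uniqueness therefore makes all actions outside $S$ and $S'$ strictly inferior at $(x,y)$.

Suppose that $e\in\cE$ and that $e^\top A_j$ is constant over $j\in S'$. Averaging against $y$ shows that the constant is zero. Then $x+se$ is optimal for small $s$, so $e=0$. Hence the map
\begin{equation}
\cE\to\R^{S'}/\{\text{constants}\},\qquad e\mapsto(e^\top A_j)_{j\in S'}\label{eq:bij}
\end{equation}
is injective. The same argument for the defender gives $|S|=|S'|$, so it is bijective. For $\theta$ near $\theta_0$, the indifference equations on $S\times S'$ thus have unique solutions, which are $C^2$ in $\theta$. All strict inequalities persist, so these solutions form the unique saddle point.

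Let $K=\{e:\sum_ae_a=0,\ e_a\ge0\text{ for }a\notin S\}$, and put $h_\theta(e)=\max_{j\in S'}(-e^\top A_j(\theta))$ on $K$. We have $L_\theta(x(\theta)+e)\ge h_\theta(e)$, with equality for small $e$, uniformly near $\theta_0$. Uniqueness gives $h_{\theta_0}>0$ on $K\setminus\{0\}$. By compactness of the unit sphere, $h_\theta/h_{\theta_0}\to1$ uniformly there as $\theta\to\theta_0$. This proves (\ref{eq:sharp}) and (\ref{eq:up}).

For $a\notin S$, use (\ref{eq:bij}) to choose $W(a)$ so that $(\one_a-x-W(a))^\top A_j$ is constant over $S'$. Averaging against $y$, the constant is $(Ay)_a-v\le0$. Therefore $h_{\theta_0}(\xi-x(\theta))\ge h(\xi W-\mu(\theta))$, which gives (\ref{eq:low}). \QED

\vspace{0.5em}
It follows that $H$, $b$, and $\Gamma$ are continuous on the regular set. Each minimizes a continuous function over a continuously varying compact set, since (\ref{eq:sharp}) lets us bound $q$ locally. The function $\sigma$ is also continuous. Indeed, mixing every design with a fraction $\eps$ of the uniform design gives a continuous function, and increases $\sigma^2$ by a factor of at most $1/(1-\eps)$.

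\subsection{Estimation under Adaptive Probing}

Let $B$ be a closed ball of regular points, and let $\delta>0$.

\vspace{0.5em}
\begin{lemma}\label{lem:lan}
Let the true parameter be $\theta'\in B$. Suppose that a fixed number of samples, at most $2t$, is collected adaptively, and that each probe $m$ is used $t\nu_m\ge\delta t$ times.

(a) The maximum likelihood estimate $\vartheta$ over $B$ satisfies $\Ex|\vartheta-\theta'|^2\le C/t$, uniformly in $\theta'$. If $\theta'$ is interior to $B$ and the probes are periodic, then $\sqrt t(\vartheta-\theta')\Rightarrow\cN(0,I_\nu(\theta')^{-1})$.

(b) Let $\theta'$ be interior to $B$, and use the prior $\pi(\cdot\mid B)$. The posterior density of $u=\sqrt t(\theta-\theta')$ differs from a normal density with covariance $I_\nu(\theta')^{-1}$ by $o(1)$ in $L^1((1+|u|)du)$, in probability. The normal mean is bounded in probability. Both statements are uniform over probing rules.
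\end{lemma}

\noindent\emph{Proof:} Define the martingale sums
\[
M(m,\omega)=\sum_s\mathbb{I}\{m_s=m\}\big(\mathbb{I}\{\omega_s=\omega\}-P_{\theta',m}(\omega)\big),
\]
so that $\Ex|M|^2\le Ct$. The attacker's choice probabilities cancel from likelihood ratios. The log-likelihood ratio of $\theta=\theta'+u/\sqrt t$ to $\theta'$ is therefore
\begin{align*}
\ell(u)={}&\sum_{m,\omega}M(m,\omega)\log\frac{P_{\theta,m}(\omega)}{P_{\theta',m}(\omega)}\\
&-t\sum_m\nu_m\,\mathrm{KL}(P_{\theta',m}\|P_{\theta,m}).
\end{align*}
By (A1) and compactness, $\theta\mapsto(P_{\theta,m})_m$ has a Lipschitz inverse. Pinsker's inequality then gives
\begin{equation}
\ell(u)\le C|u||M|/\sqrt t-c|u|^2.\label{eq:dom}
\end{equation}
Taylor expansion gives $\ell(u)=u^\top U-\frac12u^\top I_\nu(\theta')u+o(1)$, uniformly for bounded $u$ and $M/\sqrt t$. Here $U=t^{-1/2}\sum M(m,\omega)\nabla\log P_{\theta',m}(\omega)$.

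A maximizer of $\ell$ has $\ell\ge0$, so (\ref{eq:dom}) bounds its norm by $C|M|/\sqrt t$. For interior $\theta'$ it differs from $I_\nu(\theta')^{-1}U$ by $o(1)$ in probability. The central limit theorem now gives (a). For (b), restrict to an event on which $M/\sqrt t$ is bounded. Apply dominated convergence to $e^{\ell(u)}$ times the prior density, using (\ref{eq:dom}). Such events have probability arbitrarily close to one, uniformly over rules. \QED

\vspace{0.5em}
\begin{lemma}\label{lem:risk}
Let $\psi:B\to\R^k$ be $C^1$, and let $G:\R^k\to\R$ be Lipschitz and bounded below. Suppose that
\[
\Ex\,G(w+\partial\psi(\theta')\zeta)\ge\gamma,\qquad\zeta\sim\cN(0,I_\nu(\theta')^{-1}),
\]
for all $w$, all $\theta'\in B$, and all positive $\nu$ of total mass at most $1+\delta$. Then
\[
\Ex\big[\mathbb{I}\{\theta\in B\}\,G\big(\sqrt t(\hat\psi_t-\psi(\theta))\big)\big]\ge\gamma\,\pi(B)-o(1),
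\]
uniformly over attacker strategies and over functions $\hat\psi_t$ of the attacker's history through stage $t$.
\end{lemma}

\noindent\emph{Proof:} Append $\lceil\delta't\rceil$ independent samples from each probe, with $\delta'$ small enough that the total is at most $\min(1+\delta,2)t$ for large $t$. Condition on the enlarged history, which fixes $\hat\psi_t$. Since $G$ is Lipschitz, Lemma~\ref{lem:lan}(b) lets us linearize $\psi$ and replace the posterior by a normal law. The error is $o(1)$, uniformly in $\hat\psi_t$. For each interior $\theta'$, the posterior risk is thus at least $\gamma-o(1)$ with probability tending to one. It is always at least $\inf G$. Integrate over $\theta'$ and apply Fatou's lemma. \QED

\subsection{The Attacker's Strategy and the Upper Bounds}
\label{app:att}

\begin{lemma}\label{lem:att}
Let $\nu$ be a positive rational design, $q\in\cE$, $\Lambda^*\Lambda\preceq I_\nu$, $\zeta\sim\cN(0,I_\nu^{-1})$, and $\eps>0$. There are a closed ball $B^+$ centered at $\theta_0$, an integer $n$, and a strategy with periodic probes with the following property. In the game with delay $2n$, its loss at $\theta$ is at most $C\sqrt T$ uniformly on $B^+$. At interior points of $B^+$ the loss is at most
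\[
\big(2\,\Ex\,h(q+(D-\Lambda)\zeta)+O(\eps)+o(1)\big)\sqrt T .
\]
If $\Lambda=0$, this holds even with no delay.
\end{lemma}

\noindent\emph{Proof:} Divide time into blocks of $n$ stages, each using probe $m$ exactly $n\nu_m$ times. Let $X$ be the samples of one block and $U_\vartheta(X)$ their score at $\vartheta$. For a mixed action $\bar x$ with support $S$, define $s(a)\in\R^d$ by $u^\top s(a)=(\Lambda u)_a/\bar x_a$. Under $\bar x$ this vector has mean zero. When $\bar x=x(\theta_0)$ its covariance is $\Lambda^*\Lambda$.

\vspace{0.25em}
\noindent\textbf{1)} \emph{Coupling.} We claim that for some $n$ and all $(\vartheta,\bar x)$ near $(\theta_0,x(\theta_0))$, we can couple $X$, drawn under $\vartheta$, with $Y\sim\bar x^{\otimes n}$ so that
\begin{equation}
r=\Ex[U_\vartheta(X)\mid Y]-\sum_{i=1}^ns(Y_i)\quad\text{has}\quad\Ex|r|^2\le\eps^2n.\label{eq:couple}
\end{equation}
Take independent $N_1\sim\cN(0,\Lambda^*\Lambda)$ and $N_2\sim\cN(0,I_\nu-\Lambda^*\Lambda)$. At $(\theta_0,x(\theta_0))$, the vectors $U_\vartheta/\sqrt n$ and $\sum_is(Y_i)/\sqrt n$ converge in law, with their second moments, to $N_1+N_2$ and $N_1$. Fix $n$ so that both quadratic Wasserstein distances are below $\eps/2$. By continuity they remain so for nearby $(\vartheta,\bar x)$. Using optimal couplings, draw $X$ given $N_1+N_2$, and draw $Y$ given $N_1$ independently of $N_2$. Since $\Ex[N_2\mid Y]=0$, the triangle inequality gives (\ref{eq:couple}). If $\Lambda=0$, simply take $Y$ independent of $X$.

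\vspace{0.25em}
\noindent\textbf{2)} \emph{Strategy.} In block $k$, put $t=kn$. Let $\vartheta$ be the maximum likelihood estimate over $B^+$ from blocks $1,\dots,k-2$, and set $\bar x=x(\vartheta)+q/\sqrt t$. Let $X$ be the samples of block $k-1$. With fresh randomness, draw $Y$ from its conditional law given $X$ in the coupling, and play $Y_1,\dots,Y_n$. For small $B^+$ this is defined after a fixed number of blocks. Play arbitrarily until then.

\vspace{0.25em}
\noindent\textbf{3)} \emph{The defender's prediction.} Reveal to the defender all samples through block $k-2$. Given these samples, $\theta$, and all attacks before block $k$, the vector $X$ still has its law under $\theta$, because it has not yet been used.

Put $u=\theta-\vartheta$. The likelihood ratio of $X$ is $1+u^\top U_\vartheta+O(|u|^2)$. Let $\Ex_0$ denote expectation in the coupling and put $r_i=\Ex_0[r\mid Y_1,\dots,Y_i]$. The true law of $(Y_1,\dots,Y_i)$ has density
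\[
\rho_i=1+\sum_{l\le i}u^\top s(Y_l)+u^\top r_i+O(|u|^2)
\]
with respect to $\bar x^{\otimes i}$. The defender's prediction of $Y_i$ is $\xi_i(a)=\bar x_a\rho_i(Y_{<i},a)/\rho_{i-1}$. Under the above conditioning,
\begin{align*}
\Ex|\xi_i-\bar x-\Lambda u|_1&=\Ex_0\big|\rho_i-\rho_{i-1}(1+u^\top s(Y_i))\big|\\
&\le|u|\,\Ex_0|r_i-r_{i-1}|+O(|u|^2).
\end{align*}
The increments of $r_i$ are orthogonal. By (\ref{eq:couple}) and Cauchy--Schwarz, the sum over $i$ is at most $\eps n|u|+O(|u|^2)$.

\vspace{0.25em}
\noindent\textbf{4)} \emph{Loss.} The average conditional loss in the block is therefore at most $L_\theta(\bar x+\Lambda u)+O(\eps)|u|+O(|u|^2)$. For small $B^+$,
\[
\big\|\bar x+\Lambda u-x(\theta)-q/\sqrt t+(D-\Lambda)u\big\|\le\eps|u|.
\]
By (\ref{eq:up}) and the Lipschitz property, $L_\theta(x(\theta)+e)\le(1+\eps)h(e)+C\|e\|^2$ for all $e\in\cE$. Lemma~\ref{lem:lan}(a) now bounds the expected average loss by $C/\sqrt t$. At interior points of a small $B^+$ it gives the bound $(\Ex\,h(q+(D-\Lambda)\zeta)+O(\eps)+o(1))/\sqrt t$. Sum over the stages. \QED

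\vspace{0.5em}
\noindent\emph{Choice of parameters.} For Theorems~\ref{thm:exact} and~\ref{thm:general}, put $\kappa=2H(\sigma-1)_+$. Take any $\sigma'>\max(\sigma,1)$ and a positive rational design with $D^*D\preceq\sigma'^2I_\nu$. Set $\Lambda=D/\sigma'$ and $q=(\sigma'-1)q^*$, where $q^*$ attains $H$. The covariance of $D\zeta/\sigma'$ is at most $\Id$, so Jensen's inequality gives
\[
\Ex\,h(q+(D-\Lambda)\zeta)\le(\sigma'-1)H .
\]
For Theorem~\ref{thm:delay}, put $\kappa=2\Gamma$ and use a minimizer in (\ref{eq:Gamma}). In both cases, for any $\eps'>0$, we obtain a local strategy whose constant is at most $\kappa(\theta_0)+\eps'$.

\vspace{0.25em}
\noindent\emph{From local to global.} Consider first the \emph{plug-in} strategy. It cycles through the probes, estimates $\theta$ by minimum distance to the empirical distributions, and plays optimally for the estimate. The Lipschitz inverse from (A1) gives mean estimation error $O(t^{-1/2})$ uniformly on $\Theta$. Since $A$ is Lipschitz, this strategy loses at most $C_0\sqrt T$, even with public samples. In particular $R_T=O(\sqrt T)$.

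By Vitali's covering theorem and continuity of $\kappa$, there are finitely many disjoint closed balls $B_i$, with regular centers $\theta_i$, that cover prior mass at least $1-\eps'$. We can require that $B_i$ lie in the interior of the ball $B_i^+$ of its center, and that $\kappa(\theta_i)\le\kappa+\eps'$ on $B_i$.

The attacker spends $\lceil T^{1/4}\rceil$ stages forming a minimum distance estimate. If the estimate lies in $B_i$, it starts the $i$th local strategy afresh. Otherwise it uses the plug-in strategy. We may reveal this first phase to the defender. By Hoeffding's inequality, the probability of selecting $i$ when $\theta\notin B_i^+$ is at most $Ce^{-cT^{1/4}}$. For $\theta$ off the boundaries of the $B_i$, the selection is correct with probability tending to one. By dominated convergence, the upper limit of the loss divided by $\sqrt T$ is at most $\int\kappa\,d\pi+(2+C_0)\eps'$.

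Only finitely many block lengths occur, so this also holds with any delay $\tau_T\to\infty$. Letting $\eps'\to0$ proves the upper bounds in all three theorems. \QED

\subsection{The Defender's Strategy and Theorems \ref{thm:exact} and \ref{thm:general}}
\label{app:def}

Suppose that $\sigma=\sigma(\theta_0)>1$. Let $\Pi$ be the orthogonal projection onto a subspace $F\subseteq\cE$. Let $g:F\to\R$ be convex, positively homogeneous, and positive away from zero, with $g(\Pi e)\le h(e)$ on $\cE$. In this subsection $\eta$ is standard Gaussian in $F$. For $0<\eps<1/4$, define
\[
\bar g(z)=\Ex\,g(z+\eta),\qquad\Psi(z)=\Ex\,g(z+\eps\eta),
\]
and let $q$ minimize $\bar g$. Both functions are convex, and their derivatives of each positive order are bounded. The function $\Ex\,g(z+s\eta)$ is homogeneous in $(z,s)$, and its $s$-derivative is $s$ times its Laplacian. Euler's identity therefore gives
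\begin{equation}
\Psi-z\cdot\nabla\Psi=\eps^2\Delta\Psi,\qquad\bar g-z\cdot\nabla\bar g=\Delta\bar g.\label{eq:euler}
\end{equation}
Differentiating the first identity shows that $\nabla^2\Psi(z)z$ is bounded. Put
\[
G=(\sigma-1)\Psi-\tfrac12(q\cdot\nabla\Psi+\Delta\Psi)-(\sigma-\tfrac12)\eps^2\Delta\Psi .
\]
This function is Lipschitz and, since $\sigma>1$, bounded below.

The defender tracks the attacks by the recursion
\begin{equation}
\hat\mu_t=\hat\mu_{t-1}+\frac\sigma t\Big(\Pi W(a_t)-\hat\mu_{t-1}+\frac q{2\sqrt t}\Big),\label{eq:track}
\end{equation}
started from zero at a time $t_0>\sigma$. Let $Z_t=\sqrt t\,(\hat\mu_t-\Pi\mu(\theta))/\sigma$.

\vspace{0.5em}
\begin{lemma}\label{lem:track}
For large $t_0$ and all $\theta$ close enough to $\theta_0$, the defender has mixed actions $y_t$, depending only on $\theta$ and past attacks, such that every sequence of attacks satisfies
\begin{align*}
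&\frac1{1-2\eps}\sum_{t\le T}\big(v(\theta)-(A(\theta)y_t)_{a_t}\big)\\
&\quad\ge\sqrt T\,\Psi(Z_T)+\sum_{t_0<t\le T}\frac{G(Z_{t-1})-\eps}{\sqrt t}-C\log T .
\end{align*}
\end{lemma}

\noindent\emph{Proof:} Through stage $t_0$ play $y(\theta)$, which makes each term on the left nonnegative. Fix $t>t_0$ and write $z=Z_{t-1}$. Recursion (\ref{eq:track}) averages bounded vectors, so $\|z\|\le C\sqrt t$ with $C$ independent of $t_0$. Put $d(a)=\Pi(W(a)-\mu(\theta))$, which has mean zero under $x(\theta)$. If $a_t=a$, the next state is
\begin{align*}
Z_t(a)&=\sqrt{\frac t{t-1}}\Big(1-\frac\sigma t\Big)z+\frac{d(a)}{\sqrt t}+\frac q{2t}\\
&=z+\frac{d(a)}{\sqrt t}+\frac{(\frac12-\sigma)z+\frac12q}{t}+O(t^{-3/2}).
\end{align*}
Define
\[
\bar\Psi_t=\sum_ax_a(\theta)\Psi(Z_t(a)),\quad f_t(a)=\sqrt t\big(\Psi(Z_t(a))-\bar\Psi_t\big).
\]
Then $f_t$ has mean zero under $x(\theta)$, and $f_t(a)=\nabla\Psi(z)\cdot d(a)+O(t^{-1/2})$. Sublinearity of $g$ gives $\nabla\Psi(z)\cdot e\le g(e)$. By (\ref{eq:sharp}) and (\ref{eq:low}), every mixed action $\xi$ thus satisfies
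\begin{align*}
\xi^\top f_t&\le h(\xi W-\mu(\theta))+Ct^{-1/2}|\xi-x(\theta)|\\
&\le L_\theta(\xi)/(1-2\eps),
\end{align*}
once $t_0$ is large. The minimax theorem provides $y_t$ with
\[
v(\theta)-(A(\theta)y_t)_a\ge(1-2\eps)f_t(a)\quad\text{for all }a.
\]

It remains to sum $f_t(a_t)$. Let $\Sigma_\theta$ be the covariance of $d$ under $x(\theta)$, so that $\Sigma_{\theta_0}=\Id$. Expand $\bar\Psi_t$ to second order about $z$. The increment is $O(t^{-1/2})$, so the cubic remainder is $O(t^{-3/2})$. Terms linear in $d$ average to zero. The term quadratic in the drift is $O(t^{-3/2})$, because $\nabla^2\Psi(z)z$ is bounded. Using also $\Psi(z)=O(\sqrt t)$, we find
\begin{align*}
&\sqrt t\,\bar\Psi_t-\sqrt{t-1}\,\Psi(z)\\
&\quad=\frac1{\sqrt t}\Big[\tfrac12\Psi+\big((\tfrac12-\sigma)z+\tfrac12q\big)\cdot\nabla\Psi\\
&\hspace{6em}+\tfrac12\operatorname{tr}(\Sigma_\theta\nabla^2\Psi)\Big]+O(1/t).
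\end{align*}
By (\ref{eq:euler}), the bracket equals $-G(z)$ when $\Sigma_\theta=\Id$. For $\theta$ near $\theta_0$ it is at most $-G(z)+\eps$. Therefore
\begin{align*}
f_t(a_t)\ge{}&\sqrt t\,\Psi(Z_t)-\sqrt{t-1}\,\Psi(Z_{t-1})\\
&+(G(Z_{t-1})-\eps)/\sqrt t-C/t,
\end{align*}
and the sum telescopes. \QED

\vspace{0.5em}
For fixed $\theta_0$, the statistic $\hat\mu_t$ is a function of the attacker's history alone. Lemma~\ref{lem:risk} therefore applies to $Z_t$ with $\psi=\Pi\mu/\sigma$, however the attacker plays.

\vspace{0.5em}
\noindent\emph{Lower bound in Theorem~\ref{thm:exact}.} Take $F=\cE$ and $g=h$, so that $\bar g(q)=H$. Choose $\delta$ and a ball $B$ centered at $\theta_0$ small enough. By balance and continuity of $\sigma$ and of the norm, every Gaussian vector $\partial\psi(\theta')\zeta$ in Lemma~\ref{lem:risk} has covariance at least $(1-\eps^2)\Id$. It is thus the sum of $\eta'=\sqrt{1-\eps^2}\,\eta$ and an independent vector, which we absorb into $w$. For every $w$,
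\begin{align*}
\Ex\,\Psi(w+\eta')&=\bar g(w)\ge H,\\
\Ex\,G(w+\eta')&=(\sigma-1)\bar g(w)-\tfrac12(q\cdot\nabla\bar g+\Delta\bar g)(w)\\
&\quad-(\sigma-\tfrac12)\eps^2\Delta\bar g(w).
\end{align*}
By (\ref{eq:euler}) and convexity,
\[
(q\cdot\nabla\bar g+\Delta\bar g)(w)=\bar g(w)+(q-w)\cdot\nabla\bar g(w)\le H .
\]
In the same way $\Delta\bar g(w)\le\bar g(0)$. Hence $\Ex\,G(w+\eta')\ge(\sigma-\frac32)H-O(\eps)$.

Apply Lemma~\ref{lem:risk} to $\Psi$ and $G$ in Lemma~\ref{lem:track}, and use $\sum_{t\le T}t^{-1/2}\sim2\sqrt T$. Since $H+2(\sigma-\frac32)H=2(\sigma-1)H$, every attacker strategy loses at least
\[
\big(2(\sigma-1)H-O(\eps)-o(1)\big)\pi(B)\sqrt T
\]
on the event $\theta\in B$.

For any prescribed accuracy, this holds for all sufficiently small balls about each regular point with $\sigma>1$. By Vitali's theorem, countably many disjoint such balls cover almost all of these points. The defender uses the corresponding strategies on finitely many of the balls, and an optimal strategy of $A(\theta)$ elsewhere. Continuity of $H$ and $\sigma$, and monotone convergence in the number of balls, give the lower bound. \QED

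\vspace{0.5em}
\noindent\emph{Lower bound in Theorem~\ref{thm:general}.} By definition,
\[
\sigma^{-2}=\max_\nu\inf_{\|Du\|=1}u^\top I_\nu u .
\]
There are finitely many probes, so the minimax theorem applies. It gives finitely many $u_i$ with $\|Du_i\|=1$ and probability weights $\lambda_i>0$ such that
\[
\sum_i\lambda_i\,u_i^\top I_mu_i\le(1+\eps)\sigma^{-2}\quad\text{for every }m.
\]
For each $i$, apply Lemma~\ref{lem:track} to the line spanned by $e_i=Du_i$, with $g(z)=b|z|$ and $q=0$. The defender averages the resulting mixed actions with weights $\lambda_i$.

For $\theta'$, $\nu$, and $\zeta$ as in Lemma~\ref{lem:risk}, let $s_i$ be the standard deviation of $\langle e_i,D(\theta')\zeta\rangle/\sigma$. Cauchy--Schwarz gives
\[
s_i^2\ge\frac{\langle e_i,D(\theta')u_i\rangle^2}{\sigma^2\,u_i^\top I_\nu(\theta')u_i}.
\]
Thus $\sum_i\lambda_is_i^{-2}\le1+2\eps$ for small $B$ and $\delta$. By Jensen's inequality, $\sum_i\lambda_i/s_i\le1+\eps$ and $\sum_i\lambda_is_i\ge1-\eps$.

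Put $H_0=2\varphi(0)b$. For all $w$ and $s>0$, direct computation gives $\Ex\,\Psi(w+s\eta)\ge H_0s$ and $0\le\Ex\,\Psi''(w+s\eta)\le H_0/s$. So, for any shifts $w_i$,
\begin{align*}
\textstyle\sum_i\lambda_i\Ex\,\Psi(w_i+s_i\eta)&\ge H_0-O(\eps),\\
\textstyle\sum_i\lambda_i\Ex\,G(w_i+s_i\eta)&\ge(\sigma-\tfrac32)H_0-O(\eps).
\end{align*}
Apply Lemma~\ref{lem:risk} to these weighted sums, with $\psi=(\langle e_i,\mu\rangle/\sigma)_i$. The preceding proof then goes through with $H_0$ in place of $H$. \QED

\subsection{Proof of Theorem \ref{thm:delay}}
\label{app:delay}

Only the lower bound remains. For each $T$, fix an optimal behavioral strategy of the attacker and let the defender best respond. Take a small ball $B$ about a regular $\theta_0$. Denote the true parameter by $\theta'$, and condition throughout on $\theta'\in B$.

Fix $\beta\in(\alpha,1)$ and put $n=\lfloor T^\beta\rfloor$. For each multiple $t$ of $n$ in $[\eps T,T-n]$, consider the block $\cT=\{t+\tau_T,\dots,t+n\}$. It has $n'=(1-o(1))n$ stages. Throughout $\cT$ the defender knows the attacker's history $\cF$ through stage $t$. For $\theta\in B$, define
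\[
N(\theta)=\Ex_\theta\Big[\sum_{s\in\cT}\big(W(a_s)-\mu(\theta)\big)\,\Big|\,\cF\Big].
\]
By (\ref{eq:low}) and Jensen's inequality, the loss on $\cT$ is at least $(1-\eps)\Ex\,h(N(\theta'))$. Draw $\theta$ from the posterior on $B$ given $\cF$, conditionally independently of everything else. Then $\Ex\,h(N(\theta'))=\Ex\,h(N(\theta))$. Put $u=\theta-\theta'$, and let $\Ex'$ denote expectation given $\cF,\theta',\theta$.

\vspace{0.25em}
\noindent\textbf{1)} \emph{Decomposition.} Write $\sum_{\cT}(W(a_s)-\mu(\theta'))=M+K$, where
\[
M=\sum_{\cT}\big(W(a_s)-\xi_sW\big),\quad K=\sum_{\cT}(\xi_s-x(\theta'))W .
\]
Let $Q=\Ex'\sum_{\cT}|\xi_s-x(\theta')|\le2n$. The total loss is $O(\sqrt T)$, so by (\ref{eq:sharp}) the sum of $\Ex Q$ over blocks is $O(\sqrt T)$. The terms of $M$ are martingale differences for the defender's information. Hence $\Ex'M=0$ and, for small $B$,
\begin{equation}
\Ex'[MM^*]\preceq\big((1+\eps)n'+CQ\big)\Id.\label{eq:qv}
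\end{equation}
Let $\rho$ be the likelihood ratio of $\theta$ to $\theta'$ for $\omega_{t+1},\dots,\omega_{t+n}$, and let $U$ be the score of these samples at $\theta'$. Put $\Lambda=\Ex'[MU^\top]/n'$. A change of measure gives
\begin{align}
N(\theta)={}&\Ex'K+n'\big(\Lambda u-\mu(\theta)+\mu(\theta')\big)\nonumber\\
&+\Ex'[(\rho-1-u^\top U)M]+\Ex'[(\rho-1)K].\label{eq:N}
\end{align}
The quantities $\Ex'K$, $\Lambda$, and $Q$ do not depend on $\theta$. The score has covariance $nI(\theta')$. By (\ref{eq:qv}) and Cauchy--Schwarz, for small $B$ and large $T$, the map $\Lambda$ is within $O(\eps)+CQ/n$ of a map that is feasible in (\ref{eq:Gamma}) at $\theta_0$.

\vspace{0.25em}
\noindent\textbf{2)} \emph{Error terms.} Since $h\ge0$, we may restrict to $|u|\le T^{-1/2}\log T$. Then $n|u|^2$ tends to zero polynomially in $T$. The ratio $\rho$ is a product of $n$ independent factors, each of mean one and of the form $1+O(|u|)$. Expanding the product into orthogonal terms gives $\|\rho-1-u^\top U\|_{L^2}\le Cn|u|^2$. The first error term in (\ref{eq:N}) is therefore at most $Cn^{3/2}|u|^2$.

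By Hoeffding's inequality for $\log\rho$, we have $|\rho-1|\le1/\log T$ outside an event of probability at most $T^{-4}$. On that event use $\|K\|\le Cn$ and Cauchy--Schwarz. The second error term is thus at most $CQ/\log T+CnT^{-2}$. Summed over blocks, the expected errors are $O(\sqrt n\log^2T+\sqrt T/\log T)=o(\sqrt T)$.

\vspace{0.25em}
\noindent\textbf{3)} \emph{Main term.} Condition on $\cF$ and $\theta'$. By Lemma~\ref{lem:lan}(b), with probability tending to one, the restriction on $u$ keeps posterior mass $1-o(1)$. The restricted law of $\sqrt t\,u$ is then asymptotically normal with covariance $I(\theta')^{-1}$, in the sense of that lemma. Linearize $\mu$, and absorb $\Ex'K$ and the normal mean into the free vector $q$ of (\ref{eq:Gamma}). The posterior mean of $h$ at the first line of (\ref{eq:N}) is at least
\[
n't^{-1/2}\big(\Gamma(\theta_0)-O(\eps)-CQ/n-o(1)\big).
\]
Sum over blocks. The terms in $Q$ contribute $O(1)$ in expectation, and $\sum n't^{-1/2}\sim2(1-\sqrt\eps)\sqrt T$. The conditional loss on $B$ is therefore at least $(2\Gamma(\theta_0)-O(\sqrt\eps)-o(1))\sqrt T$. Losses against a best response are nonnegative at every parameter, so the covering argument of Appendix~\ref{app:def} completes the proof. \QED

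\subsection{Proof of Corollary \ref{cor:info}}
\label{app:cor}

\noindent\textbf{1)} Use the strategy of Lemma~\ref{lem:att} with $\Lambda=0$ and $q=0$. Its probes are periodic, so the defender's prediction is $\Ex_\theta\,x(\vartheta)$. By Lemma~\ref{lem:lan}(a), this equals $x(\theta)+o(t^{-1/2})$ at interior points of $B^+$. The local loss is $o(\sqrt T)$, and the global construction applies with $\kappa=0$.

\vspace{0.25em}
\noindent\textbf{2)} The defender's strategy in Appendix~\ref{app:def} uses only $\theta$ and the attacks. The upper bound in Appendix~\ref{app:att} allows observed probes and any delay $\tau_T\to\infty$.

\vspace{0.25em}
\noindent\textbf{3)} For the upper bound, take $\sigma'>\sigma$ and a positive rational design with $D^*D\preceq\sigma'^2I_\nu$. Apply Lemma~\ref{lem:att} with $\Lambda=0$ and $q=\sigma'q^*$, which gives $\Ex\,h(q+D\zeta)\le\sigma'H$. For the lower bound, $\xi_t$ is now a function of the attacker's history, so $\xi_tW$ is an estimator of $\mu(\theta)$. By balance, Lemma~\ref{lem:risk} applies on small balls with $G=h$, $\psi=\mu$, and $\gamma=(1-\eps)\sigma H$. Use (\ref{eq:low}) and sum over $t$. The two covering arguments then give the limit $2\int H\sigma\,d\pi$. \QED

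\end{document}
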